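\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nm}[1]{\|#1\|_{\diamond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Optimal Personalized Models in Clustered System Identification without Warm Start or Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ linear systems that fall into unknown clusters with common dynamics. Each system observes $N$ trajectories of length $T$, and $NT$ may be far below the state-input dimension $d$. We give a polynomial-time algorithm that needs no initial model and no separation between clusters. For clusters of comparable size and well-conditioned trajectories, we show that the minimax squared spectral error of the personalized models is of order $(\log M+d/M)/(NT)$. The polynomial-time algorithm pays one further term, which we match by a lower bound for low-degree polynomials and by a reduction from tensor PCA. When the clusters are a constant distance apart, $NT\gtrsim\log M+d/M$ suffices for the algorithm to return exactly the least-squares models that known cluster identities would give.
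\end{abstract}

\section{Introduction}

Model-based control begins with an estimate of the dynamics, and the cost of that estimate is measured in observed transitions. For one fully observed linear system with $n_x$ states and $n_u$ inputs, this cost is well understood \citep{simchowitz,dean,tu}. With $d=n_x+n_u$, well-conditioned data from $N$ trajectories of length $T$ give spectral error of order $\sqrt{d/(NT)}$. A system with fewer than $d$ transitions cannot be identified from its own data.

Pooling data from several systems lowers this cost, but a single shared model carries a bias as large as the differences between the systems \citep{wang}. \citet{toso} address this bias by assuming that $M$ systems form $K$ unknown clusters with identical dynamics. They alternate between assigning systems to clusters and updating the cluster models, following \citet{ghosh}. Their main theorem bounds the spectral error by a multiple of $(\#\text{systems}\times\#\text{trajectories})^{-1/2}$ plus a misclassification term. It has three hypotheses: a warm start, a constant separation between clusters, and $N\gtrsim d+\log(MT/\delta)$ trajectories from every system. The third means that each system could already be identified alone. Removing the first two is posed there as future work.

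Several methods avoid the warm start under other conditions. \citet{ali} compare eigenspaces of local covariance matrices, which takes order $n_x$ trajectories per system and a separation between the eigenspaces. \citet{ruiclusters} cluster individual estimates, so the data per system again grow with the dimension. Tensor methods \citep{bakshi,ruitensor} handle partial observations, but require nondegenerate components. The closest guarantee is that of \citet{chen}, who treat mixing systems with a common noise law in each cluster. They allow trajectories shorter than $d$ and a total sample size nearly linear in $d$, for clusters separated by order $\sqrt d$ in Frobenius norm. The spectral separation of \citet{toso} is much weaker, since two clusters may differ by a rank-one matrix in an unknown direction.

For independent data with a scalar response, clustering from small batches is studied by \citet{kong}, \citet{su} and \citet{jain}. Matrix-valued parameters bring a further difficulty: \citet{lyu} find a gap between statistical and computational limits for low-rank matrices observed directly in Gaussian noise. Our matrices have arbitrary rank, and each is seen through a few dependent regressors whose law varies even within a cluster. We determine how accurately every system can be identified in this setting.

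\begin{theorem}[main result, informal]
Suppose that each cluster holds a constant fraction of the systems, the trajectories are well conditioned, $N\ge5$, and $NT\gtrsim\log M+d/M$. A polynomial-time algorithm without initialization gives every system, with high probability, a model with
\[
\text{spectral error}\ \lesssim\ \sqrt{\frac{d}{\#\text{systems in its cluster}\times N\times T}}\ +\ \text{merging error}.
\]
The merging error is always $O(\varepsilon)$, and is zero if no other cluster lies within distance $\varepsilon$, where
\begin{equation}\label{eq:informal}
\varepsilon^2\asymp\frac1{NT}\left(\log M+\frac dM+\sqrt{\frac{n_x\min\{NT,d\}}{M}}\right).
\end{equation}
No estimator avoids the first two terms in the worst case. Exhaustive search removes the third. Below the third term, up to logarithmic factors, polynomials of logarithmic degree cannot tell one cluster from two.
\end{theorem}

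At constant separation the merging error vanishes. The whole population then needs only order $d+M\log M$ transitions. When clusters may be arbitrarily close, there is a computational cost. For $n_x\asymp d\le NT$ and $M\log M\le d$, collaboration can divide the squared error by $M$, while the polynomial-time rate divides it by $\sqrt M$.

\emph{Contributions}: Theorem~\ref{thm:main} removes all three hypotheses of \citet{toso}, and gains a factor $1/\sqrt T$ for stable systems. At constant separation it lowers their requirement $N\gtrsim d+\log M$ to $N\gtrsim d/M+\log M$ for arbitrary dynamics, and to $NT\gtrsim d/M+\log M$ for stable dynamics (Corollary~\ref{cor:rates}). A variant attains the minimax Frobenius rate in polynomial time, which covers the separation regime of \citet{chen} within the present model. Stable systems need only one trajectory each (Corollary~\ref{cor:single}). Theorems~\ref{thm:minimax} and~\ref{thm:comp} give the lower bounds. Optimality refers to $M,N,T,n_x,n_u$. The dependence on cluster balance and conditioning is polynomial, and we do not claim that it is sharp.

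\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For matrices $\phi_i$ of equal size indexed by systems, $[\phi_i]$ is the matrix whose $i$-th column is $\mathrm{vec}(\phi_i)$. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Problem Formulation and Algorithm}

We use the model of \citet{toso}. System $i\in\{1,\dots,M\}$ produces $N_i$ independent rollouts of
\[
x^{(i)}_{t+1}=\Theta^{(i)}z^{(i)}_t+w^{(i)}_t,\qquad z^{(i)}_t=(x^{(i)}_t,u^{(i)}_t)\in\R^d,\qquad t=0,\dots,T-1 .
\]
The initial state, inputs and noises are independent centered Gaussian vectors with covariances $\sigma_{x,i}^2I$, $\sigma_{u,i}^2I$ and $\sigma_{w,i}^2I$. These variances are positive and unknown, and may differ within a cluster. Our proofs also allow any covariance for the initial state. The systems are partitioned into fixed clusters $\cC_1,\dots,\cC_K$, with $\Theta^{(i)}=\Theta_j=[A_j\ B_j]$ for $i\in\cC_j$. We put $\Delta_{\min}=\min_{j\ne j'}\|\Theta_j-\Theta_{j'}\|$.

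\begin{problem}
From the observed states and inputs, and without knowing the clusters, compute a model $\widehat\Theta^{(i)}$ close to $\Theta^{(i)}$ for every system $i$.
\end{problem}

\begin{assume}\label{as:cov}
There are known $\lambda,\sigma>0$ and $\kappa\ge1$ such that, for all $i$,
\[
\lambda I\preceq\mathrm{Cov}\big(z_0^{(i)},\dots,z_{T-1}^{(i)}\big)\preceq\kappa\lambda I,\qquad \sigma_{w,i}^2\le\sigma^2\lambda .
\]
We rescale the data so that $\lambda=1$.
\end{assume}

Such constants always exist. The stacked vector $(z_t)$ is obtained from the independent vectors $(x_0,u_0),(w_0,u_1),\dots$ by inverting a block bidiagonal matrix. Hence, if all standard deviations lie in $[\sigma_-,\sigma_+]$, we may take
\begin{equation}\label{eq:kappa}
\sqrt\lambda=\frac{\sigma_-}{1+\max_j\|\Theta_j\|},\qquad
\sqrt{\kappa\lambda}=\sigma_+\Big(1+\max_j\|\Theta_j\|\sum_{t=0}^{T-2}\|A_j^t\|\Big).
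\end{equation}
For stable systems, $\kappa$ is therefore bounded uniformly in $T$. For $T=1$ we may take $\sqrt\kappa=\sigma=\sigma_+/\sigma_-$, whatever the dynamics.

Let $k$ be a known number such that $|\cC_j|\ge M/k$ for all $j$; in particular $K\le k$. Fix $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. Set
\[
N=\min_iN_i,\quad n=\lfloor N/5\rfloor T,\quad \ell=k+\log\frac M\delta,\quad L=C_0k\kappa,\quad \eta^2=\frac{\ell+d/M}{n}.
\]

\begin{assume}\label{as:n}
We have $N\ge5$ and $n\ge L^8(\ell+d/M)$, that is, $\eta\le L^{-4}$.
\end{assume}

Neither assumption involves the distances between clusters. The algorithm has three versions. Version (S) works in spectral norm, version (E) does the same using exhaustive search, and version (F) works in Frobenius norm.

\begin{definition}
The \emph{resolution} is $\varepsilon=2L^7\sigma\psi$. The norm $\nm{\cdot}$, the integer $r$ and the rate $\psi$ are as follows.
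\[
\begin{array}{c|c|c|l}
\text{version}&\nm{\cdot}&r&\psi^2\\ \hline
\mathrm{(S)}&\|\cdot\|&1&\eta^2+n^{-1}\sqrt{n_x\min\{n,d\}/M}\\
\mathrm{(E)}&\|\cdot\|&1&\eta^2\\
\mathrm{(F)}&\|\cdot\|_F&n_x&(\ell+n_xd/M)/n
\end{array}
\]
\end{definition}

Each system forms five disjoint folds of $\lfloor N/5\rfloor$ rollouts. Fold $f$ gives batch matrices with $n$ columns that satisfy $X_{i,f}=\Theta^{(i)}Z_{i,f}+W_{i,f}$. Algorithm~\ref{alg} starts from one group containing all systems and repeatedly tries to split a group in two. Ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{\texttt{Clustered Identification by Recursive Splitting}}\label{alg}
\begin{algorithmic}[1]
\State Start with the single unprocessed group $\{1,\dots,M\}$.
\While{there is an unprocessed group $\cG$}
\State \textbf{Centering:} fit $\Theta_0$ by least squares on fold 1 of $\cG$, and put $R_{i,f}=X_{i,f}-\Theta_0Z_{i,f}$.
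\State \textbf{Projection:} choose $V\in\R^{n_x\times r}$ from folds 2 and 3, and put $Y_{i,f}=R_{i,f}^\top V$.
\State \textbf{Candidates:} with $\mu=\sigma n\psi\sqrt{LM}$, find $\phi_i\in\R^{d\times r}$, $i\in\cG$, that solve
\Statex \hfil $\min\ \|[\phi_i]\|_*\quad\text{subject to}\quad\big\|[Z_{i,4}(Y_{i,4}-Z_{i,4}^\top\phi_i)]\big\|\le\mu .$
\State \textbf{Selection:} for $i\in\cG$, let $\widehat\beta_i$ minimize $\|Y_{i,5}-Z_{i,5}^\top\phi\|_F$ over $\phi\in\{\phi_l:l\in\cG\}$.
\State \textbf{Splitting:} build a minimum spanning tree on $(\widehat\beta_i)_{i\in\cG}$ in Frobenius distance.
\State If its longest edge exceeds $\varepsilon/L^2$, delete that edge and replace $\cG$ by the two components, both unprocessed. Otherwise declare $\cG$ final.
\EndWhile
\State \textbf{Return}, for each $i$, the least-squares fit $\widehat\Theta^{(i)}$ on all data of its final group.
\end{algorithmic}
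\end{algorithm}

To specify $V$, let $J_{i,f}=R_{i,f}Z_{i,f}^\top/n$, a multiple of the local least-squares gradient. Version (S) takes a unit eigenvector for the largest eigenvalue of
\begin{equation}\label{eq:H}
H=\frac1{Mn}\sum_{i\in\cG}R_{i,2}R_{i,2}^\top\ \ \text{if }n\le d,\qquad
H=\frac1{2M}\sum_{i\in\cG}\big(J_{i,2}J_{i,3}^\top+J_{i,3}J_{i,2}^\top\big)\ \ \text{if }n>d .
\end{equation}
Version (E) maximizes $\|\sum_{i\in S}J_{i,2}\|$ over $S\subseteq\cG$ and takes a top left singular vector of the maximizing sum. Version (F) takes $V=I$.

The candidate problem is a semidefinite program, and local least-squares solutions are always feasible for it. At most $2M-1$ groups are processed, so (S) and (F) run in polynomial time.

The projection looks for one output direction in which the clusters of $\cG$ disagree. This reduces the number of unknowns per cluster from $n_xd$ to $d$. The candidates need only include one good estimate for each cluster, because a system can select among $M$ candidates using order $\log M$ transitions.

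Several ingredients are borrowed. Recursive projection and single linkage were used for Gaussian mixtures by \citet{achlioptas}. Products of independent local moments, as in \eqref{eq:H}, appear in \citet{kong} and \citet{chen}. The candidate problem is a matrix Dantzig selector \citep{candes}, and \citet{boursier} analyze the nuclear norm with few samples per task.

\begin{remark}
Under a spectral warm start, comparing full residual norms can fail. Take $T=1$, unit variances, $\Theta_1=0$ and $\Theta_2=\Delta e_1e_1^\top$, with estimates $\widehat\Theta_1=\frac\Delta4[I\ 0]$ and $\widehat\Theta_2=\Theta_2$. A system in $\cC_1$ has mean squared residuals $n_x+n_x\Delta^2/16$ and $n_x+\Delta^2$ under these estimates. For $n_x>16$ it is misassigned with probability tending to one as $N\to\infty$. Thus Lemma~1 of \citet{toso} needs a stronger initialization than stated. Our proofs use no result from that paper.
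\end{remark}

\section{Theoretical Guarantees}

We first describe the final groups, then bound the estimation error, and finally give lower bounds. All proofs are in the appendix.

\subsection{Recovery of the Cluster Identities}

\begin{lemma}\label{lem:groups}
Under Assumptions~\ref{as:cov} and~\ref{as:n}, the following holds for each version with probability at least $1-\delta/4$. Every final group is a union of clusters, and $\nm{\Theta^{(i)}-\Theta^{(i')}}\le\varepsilon$ whenever $i$ and $i'$ share a final group.
\end{lemma}

No cluster is ever divided, so every system benefits from all the data of its cluster. A cluster farther than $\varepsilon$ from all others is recovered exactly, even if those others are indistinguishable among themselves.

\subsection{Estimation Error Analysis}

Define the merging error of cluster $j$ by
\[
m_j=\max\big\{\nm{\Theta_{j'}-\Theta_j}\ :\ 1\le j'\le K,\ \nm{\Theta_{j'}-\Theta_j}\le\varepsilon\big\}\in[0,\varepsilon].
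\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cov} and~\ref{as:n}, each version of Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$, for all $j$ and all $i\in\cC_j$,
\begin{equation}\label{eq:main}
\nm{\widehat\Theta^{(i)}-\Theta_j}\le C\sigma\sqrt{\frac{\kappa\,r\,\big(d+K+\log(1/\delta)\big)}{T\sum_{l\in\cC_j}N_l}}+4\kappa\,m_j .
\end{equation}
If $\nm{\Theta_{j'}-\Theta_j}>\varepsilon$ for all $j'\ne j$, then $m_j=0$, and on the same event $\widehat\Theta^{(i)}$ is the least-squares estimate computed from exactly the data of $\cC_j$.
\end{theorem}

The bound involves neither an initial error nor the largest distance between clusters. The next result specializes it, first without separation and then under the separation of \citet{toso}.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:cov} hold, with $N\ge5$ and $NT\gtrsim\log(M/\delta)+d/M$. Implied constants may depend on $k,\kappa,\sigma$. Each statement holds with probability at least $1-\delta$.
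\begin{enumerate}
\item[(i)] For fixed $\delta$, each version has $\max_i\nm{\widehat\Theta^{(i)}-\Theta^{(i)}}\lesssim\psi$.
\item[(ii)] If $\Delta_{\min}\gtrsim1$, version (S) recovers all clusters, and for $i\in\cC_j$,
\[
\|\widehat\Theta^{(i)}-\Theta_j\|\lesssim\sqrt{\frac{d+\log(1/\delta)}{T\sum_{l\in\cC_j}N_l}} .
\]
\item[(iii)] If only the first transition of each rollout is used, (i) and (ii) hold with $T$ replaced by $1$ in the hypothesis and conclusions. Then $\kappa$ and $\sigma$ depend only on $\sigma_+/\sigma_-$, for arbitrary, possibly unstable, dynamics.
\end{enumerate}
\end{corollary}

For stable systems, one trajectory can replace the five rollouts.

\begin{corollary}\label{cor:single}
Let $N_i=1$, and let Assumption~\ref{as:cov} hold with the same constants for every horizon. Put $T'=\lfloor T/10\rfloor$ and suppose that
\[
T'\ge L^8(\ell+d/M),\qquad \max_j\|A_j^{T'}\|^2\le\frac{\delta^2}{5\kappa Mn_x}.
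\]
Treat the segments $(2f-1)T'\le t\le2fT'$, $f=1,\dots,5$, as five rollouts of length $T'$. Then the conclusions of Theorem~\ref{thm:main} hold for these rollouts with probability at least $1-2\delta$.
\end{corollary}

\subsection{Lower Bounds}

In this subsection $M\ge8$, $n_u\ge1$, $N_i=N$ and $\nu=NT$. Let $\mathcal P$ be the class of instances with unit variances, $K\le2$, $|\cC_j|\ge M/4$ and $\|\Theta_j\|\le1/2$. By \eqref{eq:kappa}, we may take $k=4$, $\kappa=9$ and $\sigma=3/2$ on this class.

\begin{theorem}\label{thm:minimax}
For every estimator there is an instance in $\mathcal P$ on which, with probability at least $1/4$,
\[
\max_i\|\widehat\Theta^{(i)}-\Theta^{(i)}\|^2\ge c\min\Big\{1,\frac{\log M+d/M}{\nu}\Big\}.
\]
If $\nu\ge\log M+d/M$, the same holds for the squared Frobenius error with lower bound $c(\log M+n_xd/M)/\nu$.
\end{theorem}

Thus versions (E) and (F) are minimax optimal, and the order of the sample size in Assumption~\ref{as:n} is necessary for small error.

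We turn to the last term of \eqref{eq:informal}. Put $d_1=\lceil n_x/2\rceil$, $d_2=d-d_1$ and $q=\min\{\nu,d_2\}$. For $U\in\R^{d_1\times d_2}$, let $\Theta(U)\in\R^{n_x\times d}$ have $U$ in its upper right corner and zeros elsewhere. Fix $0<\Delta\le1/2$ and consider two laws for the data, both with unit variances:
\[
\mathbb Q:\ \Theta^{(i)}=0,\qquad\qquad \mathbb P:\ \Theta^{(i)}=\Theta(\Delta s_i\,v\theta^\top).
\]
Here $s$, $v$ and $\theta$ are independent and uniform on $\{\pm1\}^M$, $\{\pm d_1^{-1/2}\}^{d_1}$ and $\{\pm q^{-1/2}\}^q$, and $\theta$ is padded with zeros to length $d_2$. Let
\[
\gamma=\Delta^2\nu\sqrt{M/(d_1q)} .
\]
Up to constants, $\gamma$ is the ratio of $\Delta^2$ to the last term of \eqref{eq:informal}.

\begin{theorem}\label{thm:comp}
\begin{enumerate}
\item[(i)] Suppose an estimator has all spectral errors below $\Delta/2$ with probability at least $1-\delta$ on every instance in $\mathcal P$. Then thresholding $\|\widehat\Theta^{(1)}\|$ distinguishes $\mathbb P$ from $\mathbb Q$ with total error at most $2\delta+2e^{-M/8}$.
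\item[(ii)] If $\gamma\sqrt D\le c$, every polynomial $g$ of degree at most $D$ in the data satisfies
\[
|\E_{\mathbb P}g-\E_{\mathbb Q}g|\le C\gamma\sqrt{D\,\mathrm{Var}_{\mathbb Q}(g)} .
\]
\item[(iii)] Let $G$ be an $M\times d_1\times q$ standard Gaussian tensor and $\Lambda=3\sqrt\gamma\,(Md_1q)^{1/4}$. One randomized polynomial-time map sends $G$ to $\mathbb Q$, and $G+\Lambda\,(s/\sqrt M)\otimes v\otimes\theta$ to $\mathbb P$, each up to total variation $Me^{-\nu/2}$.
\end{enumerate}
\end{theorem}

Part (ii) is an unconditional bound in the low-degree framework \citep{kunisky}. The problem in (iii) is tensor PCA \citep{richard}. It is conjectured to be hard when $\Lambda$ is polynomially smaller than the fourth root of the number of entries; see \citet{brennan} for evidence in the case of equal side lengths. Optimality of version (S) among \emph{all} polynomial-time methods is conditional on this conjecture, and holds up to subpolynomial factors. For $\nu\ge d$, the threshold corresponds to that of \citet{lyu}. For $\nu<d$ it is lower, and version (S) attains it by using the isotropy of the process noise in \eqref{eq:H}.

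\section{Comparison of Sample Sizes}

We illustrate the bounds with $n_x\asymp d$ and constant $k,\kappa,\sigma,\delta$. By Corollary~\ref{cor:rates}(i), the following orders of $NT$ give spectral error $\Delta\le1$ for every system, without any separation.
\[
\begin{array}{l|c|c|c}
&\text{general}&M=d,\ \Delta\asymp1&M=d,\ \Delta=d^{-1/4}\\ \hline
\text{each system alone}&\frac{d+\log M}{\Delta^2}&d&d^{3/2}\\[3pt]
\text{version (S)}&\frac{\log M+d/M}{\Delta^2}+\min\big\{\frac d{\sqrt M\Delta^2},\frac d{M\Delta^4}\big\}&\log d&d\\[3pt]
\text{version (E)}&\frac{\log M+d/M}{\Delta^2}&\log d&\sqrt d\,\log d
\end{array}
\]
For $M=d$ and constant separation, the theorem of \citet{toso} requires a warm start and order $d$ rollouts per system. Version (S) requires order $\log d$ transitions per system.

\section{Conclusions and Future Work}

Clustered system identification needs no warm start, no separation, and no system with enough data to be identified alone. We determined the minimax error of the personalized models in spectral and Frobenius norm, and identified the additional spectral error incurred by efficient methods. The sharp dependence on $k$ and $\kappa$ remains open, as does the best use of long unstable trajectories. Our algorithm is centralized, and a version with little communication would also be useful.

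\begin{thebibliography}{99}\small
\bibitem[Achlioptas and McSherry(2005)]{achlioptas} D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. COLT, 2005.
\bibitem[Ali et al.(2026)]{ali} A. Ali, D. Maity, and A. Arafa. Eigenspace-based clustering for personalized system identification. arXiv:2606.20811, 2026.
\bibitem[Bakshi et al.(2023)]{bakshi} A. Bakshi, A. Liu, A. Moitra, and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. ICML, 2023.
\bibitem[Boursier et al.(2022)]{boursier} E. Boursier, M. Konobeev, and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. COLT, 2022.
\bibitem[Brennan and Bresler(2020)]{brennan} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
\bibitem[Cand\`es and Plan(2011)]{candes} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory, 57, 2011.
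\bibitem[Chen and Poor(2022)]{chen} Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. ICML, 2022.
\bibitem[Dean et al.(2020)]{dean} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu. On the sample complexity of the linear quadratic regulator. Found. Comput. Math., 20, 2020.
\bibitem[Ghosh et al.(2020)]{ghosh} A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
\bibitem[Jain et al.(2023)]{jain} A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.
\bibitem[Kong et al.(2020)]{kong} W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. ICML, 2020.
\bibitem[Kunisky et al.(2019)]{kunisky} D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
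\bibitem[Lyu and Xia(2022)]{lyu} Z. Lyu and D. Xia. Optimal estimation and computational limit of low-rank Gaussian mixtures. arXiv:2201.09040, 2022.
\bibitem[Mendelson(2015)]{mendelson} S. Mendelson. Learning without concentration. J. ACM, 62, 2015.
\bibitem[Richard and Montanari(2014)]{richard} E. Richard and A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.
\bibitem[Rui and Dahleh(2024)]{ruitensor} M. Rui and M. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615, 2024.
\bibitem[Rui and Dahleh(2025)]{ruiclusters} M. Rui and M. Dahleh. Learning clusters of partially observed linear dynamical systems. arXiv:2507.17638, 2025.
\bibitem[Simchowitz et al.(2018)]{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. Jordan, and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.
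\bibitem[Su et al.(2022)]{su} L. Su, J. Xu, and P. Yang. Global convergence of federated learning for mixed regression. arXiv:2206.07279, 2022.
\bibitem[Toso et al.(2023)]{toso} L. F. Toso, H. Wang, and J. Anderson. Learning personalized models with clustered system identification. arXiv:2304.01395, 2023.
\bibitem[Tu et al.(2022)]{tu} S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et al.(2023)]{wang} H. Wang, L. F. Toso, and J. Anderson. FedSysID: a federated approach to sample-efficient system identification. L4DC, 2023.
\end{thebibliography}

\newpage
\section{Appendix}

We write ``w.h.p.'' for probability at least $1-e^{-5\ell}$. Since $e^\ell\ge eM$, a union bound over $CM^2$ events changes a tail parameter of order $\ell$ only by a constant factor. The constants $C$ never depend on $C_0$, which is chosen last. We use Gaussian concentration, nets, symmetrization and contraction in their standard forms \citep{vershynin}.

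A centered Gaussian matrix $U$ is \emph{$u$-bounded} if $\mathrm{Cov}(\mathrm{vec}\,U)\preceq u^2I$. Concatenating independent $u$-bounded matrices preserves this property. In any fold, $Z_i$ is $\sqrt\kappa$-bounded and $W_i$ is $\sigma$-bounded. Moreover,
\[
\E W_iZ_i^\top=0,\qquad \E Z_iZ_i^\top=n\Sigma_i,\qquad I\preceq\Sigma_i\preceq\kappa I ,
\]
where the first identity holds because $w_t$ is independent of $z_t$. We omit the fold index when only one fold is involved.

\subsection{Proof of Lemma~\ref{lem:groups}}

Fix a deterministic nonempty union of clusters $\cG$. Sums and maxima over $i$ range over $\cG$. We first prove four propositions.

\begin{prop}\label{p:hw}
Let $U,U'$ be jointly Gaussian, and $u$-bounded and $u'$-bounded respectively. For $t\ge1$, each statement holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] If $U,U'$ have equal size and $\E\|U'\|_F^2\le u'^2s$, then $|\ip U{U'}-\E\ip U{U'}|\le Cuu'(\sqrt{st}+t)$.
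\item[(b)] If $U$ is $a\times s$ and $U'$ is $b\times s$, then $\|UU'^\top-\E UU'^\top\|\le Cuu'\big(\sqrt{s(a+b+t)}+a+b+t\big)$.
\item[(c)] If $U$ is $a\times s$, then $\|U\|\le Cu\sqrt{a+s+t}$.
\end{enumerate}
\end{prop}

\begin{proof}
For a standard Gaussian vector $g$, the Hanson--Wright inequality gives $|g^\top Qg-\mathrm{tr}\,Q|\le C(\|Q\|_F\sqrt t+\|Q\|t)$ with probability at least $1-e^{-t}$. Write $\mathrm{vec}\,U=Pg$ and $\mathrm{vec}\,U'=P'g$. Then $Q=P^\top P'$ has $\|Q\|\le uu'$ and $\|Q\|_F\le uu'\sqrt s$, which proves (a). For (b), apply (a) to $U^\top x$ and $U'^\top y$, with $x,y$ in $1/4$-nets of the unit spheres. For (c), apply the Gaussian tail bound to $x^\top Uy$ on such nets.
\end{proof}

\begin{prop}\label{p:ls}
Let each system of $\cG$ contribute a fixed set of rollouts with at least $n$ transitions in total. Let $X,Z,W$ be the pooled matrices, with $s$ columns, and let $\widehat\Theta=XZ^\top(ZZ^\top)^{-1}$. W.h.p., for all $\cC_j\subseteq\cG$ and all matrices $V$ with $n_x$ rows,
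\begin{equation}\label{eq:ls}
\|V^\top(\widehat\Theta-\Theta_j)\|_F\le4\kappa\max_i\|V^\top(\Theta^{(i)}-\Theta_j)\|_F+\frac2s\|V^\top WZ^\top\|_F .
\end{equation}
For $1\le t\le5\ell$, we also have $\|WZ^\top\|\le C\sigma\sqrt{\kappa s(d+t)}$ with probability at least $1-e^{-t}$.
\end{prop}

\begin{proof}
Let $Z_{(j)}$ collect the $s_j$ columns from cluster $j$. Then $s_j\ge nM/k\ge L^7(d+\ell)$. By Proposition~\ref{p:hw}(b), w.h.p.\ $\frac12s_jI\preceq Z_{(j)}Z_{(j)}^\top\preceq2\kappa s_jI$ for all $\cC_j\subseteq\cG$. Now \eqref{eq:ls} follows from
\[
\widehat\Theta-\Theta_j=\Big(\sum_{j':\,\cC_{j'}\subseteq\cG}(\Theta_{j'}-\Theta_j)Z_{(j')}Z_{(j')}^\top+WZ^\top\Big)(ZZ^\top)^{-1}.
\]
The last claim is Proposition~\ref{p:hw}(b), since $d+t\le s$.
\end{proof}

\begin{prop}\label{p:noise}
Fix a fold and $V\in\R^{n_x\times r}$ with orthonormal columns, and put $\Omega_i=W_i^\top V$. W.h.p.,
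\[
\|[Z_i\Omega_i]\|\le C\sigma\sqrt{\kappa n(rd+M+\ell)}\le C\sigma n\psi\sqrt{\kappa M}.
\]
\end{prop}

\begin{proof}
The second inequality follows from $rd+M+\ell\le2Mn\psi^2$. For the first, by Markov's inequality it suffices to bound the $L^p$ norm with $p=5\ell$.

Write $[Z_i\Omega_i]=Q(g,g)$, where $Q(g,g')=[Z_i(g)\Omega_i(g')]$ is bilinear in standard Gaussian vectors and $\E Q(g,g)=0$. For independent $g,g'$, the vectors $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are independent standard Gaussians, and
\[
Q(g,g)-Q(g',g')=Q(h,h')+Q(h',h).
\]
By Jensen's inequality we may therefore assume, at the cost of a factor $2$, that $(Z_i)$ and $(\Omega_i)$ are independent.

Define
\[
\Gamma^2=\max_{\emptyset\ne S\subseteq\cG}\frac{\|\sum_{i\in S}\Omega_i^\top\Omega_i\|}{n|S|+r}.
\]
Apply Proposition~\ref{p:hw}(c) to each $S$ with tail parameter $t+2|S|\log(eM)$. Since $\log(eM)\le n$, we get $\Gamma^2\le C\sigma^2(1+t/n)$ with probability at least $1-e^{-t}$. As $p\le n$, this gives $\|\Gamma\|_{L^p}\le C\sigma$. Also $\|\Omega_i\|_F^2\le\min\{n,r\}(n+r)\Gamma^2\le2nr\Gamma^2$.

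Condition on $(\Omega_i)$. For $a\in\R^{\cG}$ with $\|a\|\le1$, put $F(a)=\|\sum_ia_iZ_i\Omega_i\|_F$ and $O_a=\sum_ia_i^2\Omega_i^\top\Omega_i$. The Gaussian matrix inside $F(a)$ has covariance at most $\kappa\,O_a\otimes I_d$. Hence, with probability at least $1-e^{-t}$,
\[
F(a)\le\Gamma\sqrt{2\kappa nrd}+\sqrt{2\kappa t\|O_a\|}.
\]
The norm $\|[Z_i\Omega_i]\|$ is at most twice the maximum of $F$ over a $1/2$-net of the sphere with at most $5^M$ points. Split each net point as $a'+a''$, where $a'$ keeps the coordinates larger than $r^{-1/2}$ in absolute value.

The vector with entries $r(a_i'')^2$ lies in $[0,1]^{\cG}$ and has sum at most $r$. It is thus a convex combination of indicators of sets of size at most $r$, so $\|O_{a''}\|\le2n\Gamma^2$. A union bound gives $F(a'')^2\le C\kappa\Gamma^2n(rd+M+t)$ on the whole net, with probability at least $1-e^{-t}$.

The vector $a'$ is $r$-sparse. Take a $1/2$-net on each support of size $\min\{r,|\cG|\}$. Their union has at most $\min\{(5M)^r,10^M\}$ points, and each has $\|O_a\|\le(n+r)\Gamma^2$. With probability at least $1-e^{-t}$, all $a'$ therefore satisfy
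\[
F(a')^2\le C\kappa\Gamma^2\big(nrd+(n+r)(\min\{r\ell,M\}+t)\big).
\]
Since $\ell\le n$ and $r\le d$, we have $(n+r)(\min\{r\ell,M\}+p)\le Cn(rd+M+\ell)$. Integrating both tails bounds the conditional $L^p$ norm by $C\Gamma\sqrt{\kappa n(rd+M+\ell)}$. The bound on $\|\Gamma\|_{L^p}$ completes the proof.
\end{proof}

The next proposition replaces invertibility of the local Gram matrices, which fails when $n<d$. Its proof is in the spirit of \citet{mendelson}, with a conditioning step that removes the dependence in time.

\begin{prop}\label{p:iso}
Fix a fold. W.h.p., for all $\zeta_i\in\R^{d\times r}$, $i\in\cG$,
\[
\sum_i\|\zeta_i\|_F\le\frac2{\sqrt n}\sum_i\|Z_i^\top\zeta_i\|_F+C\eta\sqrt{\kappa M}\,\|[\zeta_i]\|_* .
\]
\end{prop}

\begin{proof}
First let the $\zeta_i$ be vectors. Put $c_*=\sqrt{2/\pi}$ and
\[
\Phi=\sup_{\|[\zeta_i]\|_*\le1}\ \sum_i\big(c_*n\|\zeta_i\|-\|Z_i^\top\zeta_i\|_1\big).
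\]
As $\mathrm{Cov}(\mathrm{vec}\,Z_i)\succeq I$, we may write $Z_i=G_i+Z_i'$, with $G_i$ standard Gaussian and $Z_i'$ an independent Gaussian matrix. Given $(Z_i')$, all columns of the $Z_i$ are independent. Each column $z$ satisfies $\E[\,|z^\top\zeta|\mid(Z_i')]\ge c_*\|\zeta\|$, because shifting a centered Gaussian cannot decrease its mean absolute value. Conditional symmetrization and contraction give, with independent uniform $\epsilon_i\in\{\pm1\}^n$,
\[
\E\Phi\le2\,\E\sup_{\|[\zeta_i]\|_*\le1}\sum_i\ip{Z_i\epsilon_i}{\zeta_i}=2\,\E\|[Z_i\epsilon_i]\|\le C\sqrt{\kappa n(d+M)} .
\]
The last step uses that $[Z_i\epsilon_i]$ is $\sqrt{\kappa n}$-bounded given the signs.

The function $\Phi$ is $\sqrt n$-Lipschitz in $(Z_i)$ for the Frobenius norm. Gaussian concentration gives $\Phi\le C\sqrt{\kappa n(d+M+\ell)}\le Cn\eta\sqrt{\kappa M}$ w.h.p. By homogeneity, all vectors $\zeta_i$ then satisfy
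\[
c_*\sum_i\|\zeta_i\|\le n^{-1/2}\sum_i\|Z_i^\top\zeta_i\|+C\eta\sqrt{\kappa M}\,\|[\zeta_i]\|_* .
\]

For matrices, apply this inequality to $\zeta_ig$ and average over $g\sim\cN(0,I_r)$. Every matrix $P$ satisfies $c_*\|P\|_F\le\E\|Pg\|\le\|P\|_F$. Applying the upper bound to each term of a singular value decomposition of $[\zeta_i]$ gives $\E\|[\zeta_ig]\|_*\le\|[\zeta_i]\|_*$. Since $c_*^{-2}<2$, the claim follows.
\end{proof}

We now analyze one pass of the loop on $\cG$. Put
\[
E_i=\Theta^{(i)}-\Theta_0,\quad \rho=\max_i\nm{E_i},\quad \rho_0=L^7\sigma\psi=\frac\varepsilon2,\quad \beta_i=E_i^\top V,\quad D_V=\max_{i,i'}\|\beta_i-\beta_{i'}\|_F .
\]
Both $E_i$ and $\beta_i$ are constant on clusters, and $\|\beta_i\|_F\le\rho$.

\paragraph{Step 1: the projection retains signal.}
Condition on fold 1 and suppose $\rho\ge\rho_0$. We claim that w.h.p.
\begin{equation}\label{eq:signal}
\max_i\|\beta_i\|_F\ge\frac{\rho}{2k\kappa}.
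\end{equation}
This is immediate for (F). For (S) and (E), the matrices $R_{i,f}=E_iZ_{i,f}+W_{i,f}$, $f\ge2$, are $\tau$-bounded with $\tau=\sigma+\sqrt\kappa\rho$. We have $\sigma\eta\le\sigma\psi\le L^{-7}\rho$ and $\psi^2\le\eta^2+\eta\le2L^{-4}$. Therefore
\begin{equation}\label{eq:tau}
\tau\eta\le2\sqrt\kappa L^{-4}\rho,\qquad \tau^2\psi^2\le C\kappa L^{-4}\rho^2 .
\end{equation}

\emph{Version (E).} Apply Proposition~\ref{p:hw}(b) with $t=M+5\ell$ to each subset. W.h.p., for all $S\subseteq\cG$,
\[
\frac1M\Big\|\sum_{i\in S}(J_{i,2}-E_i\Sigma_i)\Big\|\le C\sqrt\kappa\,\tau\eta\le\frac\rho{4k}.
\]
If $S$ is a cluster on which $\|E_i\|=\rho$, then $M^{-1}\|\sum_{i\in S}E_i\Sigma_i\|\ge\rho/k$. The maximizing set $S$ thus satisfies
\[
\frac\rho{2k}\le\frac1M\Big\|V^\top\sum_{i\in S}E_i\Sigma_i\Big\|\le\kappa\max_i\|\beta_i\|,
\]
which is \eqref{eq:signal}.

\emph{Version (S), $n\le d$.} Here $\E H$ is $\bar H=M^{-1}\sum_iE_i\Sigma_iE_i^\top$ plus a multiple of the identity. By Proposition~\ref{p:hw}(b), w.h.p.
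\[
\|H-\E H\|\le C\tau^2\Big(\sqrt{\frac{n_x+\ell}{Mn}}+\frac{n_x+\ell}{Mn}\Big)\le C\tau^2\psi^2 .
\]
We used $\sqrt{\ell/(Mn)}\le n^{-1}\sqrt{\ell d/M}\le\eta^2$.

\emph{Version (S), $n>d$.} Here $\E H=\bar H=M^{-1}\sum_iE_i\Sigma_i^2E_i^\top$. Fix a unit vector $v$. Let $\bar\xi$ stack the vectors $\Sigma_iE_i^\top v$, and let $\xi_f$ stack the vectors $(J_{i,f}-E_i\Sigma_i)^\top v$. Then
\[
M\,v^\top(H-\E H)v=\ip{\xi_2}{\bar\xi+\xi_3}+\ip{\xi_3}{\bar\xi},\qquad \|\bar\xi\|\le\kappa\rho\sqrt M .
\]
Proposition~\ref{p:hw}(b), applied to each system, gives $\|\xi_3\|\le C\tau\sqrt{\kappa M(d+\ell)/n}$ for all $v$ simultaneously.

For a fixed vector $a=(a_i)$, the variable $n\ip{\xi_f}a$ is the centered inner product of $(R_{i,f}^\top v)_i$ and $(Z_{i,f}^\top a_i)_i$. The first vector is $\tau$-bounded. The second is $\sqrt\kappa\|a\|$-bounded and has mean squared norm at most $\kappa\|a\|^2n$. Proposition~\ref{p:hw}(a), with $t=C(n_x+\ell)\le Cn$, gives
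\[
|\ip{\xi_f}a|\le C\tau\|a\|\sqrt{\kappa(n_x+\ell)/n}.
\]
Use this for $f=3$ with $a=\bar\xi$, and for $f=2$ with $a=\bar\xi+\xi_3$ conditionally on fold 3. A union bound over a $1/4$-net of vectors $v$ shows that w.h.p.
\[
\|H-\E H\|\le C\kappa^{3/2}\rho\tau\eta+\frac{C\kappa\tau^2}n\sqrt{\frac{(n_x+\ell)(d+\ell)}M}\le C\kappa^{3/2}\rho\tau\eta+C\kappa\tau^2\psi^2 .
\]

In both cases of (S), \eqref{eq:tau} gives $\|H-\E H\|\le C\kappa^2L^{-4}\rho^2\le\rho^2/(4k)$. Also $\lambda_{\max}(\bar H)\ge\rho^2/k$. Hence
\[
\frac{\rho^2}{2k}\le V^\top\bar HV\le\kappa^2\max_i\|\beta_i\|^2,
\]
which implies \eqref{eq:signal}.

\paragraph{Step 2: the signal is a difference between clusters.}
Apply Proposition~\ref{p:ls} to fold 1, so that $s=n|\cG|\ge nM/k$. W.h.p.\ the last term of \eqref{eq:ls} is at most $C\sigma\psi\sqrt{\kappa k}$. For (S) and (E), this follows for all unit $V$ from the bound on $\|WZ^\top\|$. For (F), it follows from Proposition~\ref{p:noise} and $\|WZ^\top\|_F\le\sqrt{|\cG|}\,\|[Z_iW_i^\top]\|$. Thus
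\[
\max_i\|\beta_i\|_F\le4\kappa D_V+C\sigma\psi\sqrt{\kappa k}.
\]
If $\rho\ge\rho_0$, the last term is at most $\rho/(4k\kappa)$. Together with \eqref{eq:signal}, this proves
\begin{equation}\label{eq:diam}
\rho\ge\rho_0\quad\Longrightarrow\quad D_V\ge\frac\rho{16k\kappa^2}.
\end{equation}

\paragraph{Step 3: every cluster has a good candidate.}
Condition on folds 1--3, with no restriction on $\rho$. In fold 4 we have $Y_i=Z_i^\top\beta_i+\Omega_i$. By Proposition~\ref{p:noise}, w.h.p.\ $(\beta_i)$ is feasible for the candidate problem. The matrix $[\beta_i]$ has rank at most $k$, so $\|[\beta_i]\|_*\le\rho\sqrt{kM}$. For $\zeta_i=\phi_i-\beta_i$, optimality and feasibility give
\[
\|[\zeta_i]\|_*\le2\rho\sqrt{kM},\qquad
\sum_i\|Z_i^\top\zeta_i\|_F^2=\ip{[Z_iZ_i^\top\zeta_i]}{[\zeta_i]}\le2\mu\|[\zeta_i]\|_*\le4nM\sigma\rho\psi\sqrt{Lk}.
\]
By Proposition~\ref{p:iso} and Cauchy--Schwarz, w.h.p.
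\[
\frac1M\sum_i\|\zeta_i\|_F\le\omega:=4(Lk)^{1/4}\sqrt{\sigma\rho\psi}+C\rho\eta\sqrt{\kappa k}.
\]
Each cluster in $\cG$ has at least $M/k$ members, so it contains some $l$ with $\|\phi_l-\beta_l\|_F\le k\omega$.

\paragraph{Step 4: every system selects a good candidate.}
Condition on folds 1--4 and work with fold 5. For $i,l\in\cG$ and $\zeta=\phi_l-\beta_i$,
\[
\|Y_i-Z_i^\top\phi_l\|_F^2-\|\Omega_i\|_F^2=\|Z_i^\top\zeta\|_F^2-2\ip{\Omega_i}{Z_i^\top\zeta}.
\]
The matrix $Z_i^\top\zeta$ is $\sqrt\kappa\|\zeta\|_F$-bounded, with mean squared norm between $n\|\zeta\|_F^2$ and $\kappa n\|\zeta\|_F^2$. By Proposition~\ref{p:hw}(a), w.h.p.\ all pairs $(i,l)$ satisfy
\[
\tfrac n2\|\zeta\|_F^2\le\|Z_i^\top\zeta\|_F^2\le2\kappa n\|\zeta\|_F^2,\qquad
|\ip{\Omega_i}{Z_i^\top\zeta}|\le Cn\sigma\eta\sqrt\kappa\,\|\zeta\|_F .
\]
Comparing $\widehat\beta_i$ with the good candidate of its cluster yields
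\[
e_*:=\max_i\|\widehat\beta_i-\beta_i\|_F\le C\sqrt\kappa\,(k\omega+\sigma\eta)\le\tfrac13L^{3/2}\big(\sqrt{\sigma\rho\psi}+\rho\eta+\sigma\psi\big).
\]
Since $\sigma\psi=L^{-7}\rho_0$ and $\eta\le L^{-4}$, we conclude that
\begin{equation}\label{eq:e}
e_*\le L^{-2}\max\{\rho,\rho_0\}.
\end{equation}

\paragraph{Step 5: the split is correct.}
Let $h$ be the length of the longest tree edge, with $h=0$ if $|\cG|=1$. By the cut property of minimum spanning trees, points on opposite sides of that edge are at least $h$ apart. Deleting it therefore divides no cluster if $h>2e_*$.

If $\rho<\rho_0$, a split occurs only when $h>\varepsilon/L^2=2\rho_0/L^2\ge2e_*$, so no cluster is divided.

Suppose $\rho\ge\rho_0$. Call two clusters adjacent if a tree edge joins them. This graph is connected and has at most $k$ vertices, and adjacent clusters have values of $\beta$ within $h+2e_*$. Hence $D_V\le k(h+2e_*)$. For $C_0>8$, \eqref{eq:diam} and \eqref{eq:e} give
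\[
h\ge\frac\rho{16k^2\kappa^2}-\frac{2\rho}{L^2}>\frac{2\rho}{L^2}\ge\max\{2e_*,\varepsilon/L^2\}.
\]
So a split occurs, and it divides no cluster. In particular, if $\cG$ is declared final, then $\rho<\rho_0$ and its diameter is at most $2\rho_0=\varepsilon$.

Steps 1--4 use at most six events that hold w.h.p. There are fewer than $2^K$ nonempty unions of clusters. The conclusions therefore hold for all of them simultaneously, except with probability $6\cdot2^Ke^{-5\ell}\le\delta/4$. On this event, induction shows that every group visited by the algorithm is a union of clusters. This justifies reusing the folds and proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{p:ls} to all rollouts of each union of clusters, with $t=K+\log(2/\delta)\le5\ell$. The total failure probability is at most $2^K(e^{-5\ell}+e^{-t})\le3\delta/4$. Intersect with the event of Lemma~\ref{lem:groups}.

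The final group of $i\in\cC_j$ contains $\cC_j$, so $s\ge T\sum_{l\in\cC_j}N_l$. All its models are within $\varepsilon$ of $\Theta_j$, and hence within $m_j$. For (S) and (E), take the supremum of \eqref{eq:ls} over unit vectors $V$. For (F), take $V=I$ and use $\|WZ^\top\|_F\le\sqrt{n_x}\|WZ^\top\|$. This gives \eqref{eq:main}. If every other cluster is farther than $\varepsilon$ from $\Theta_j$, the group equals $\cC_j$. \qed

\subsection{Proof of Corollaries~\ref{cor:rates} and~\ref{cor:single}}

For Corollary~\ref{cor:rates}, note that $n\ge NT/9$, so Assumption~\ref{as:n} holds. Part (i) follows from \eqref{eq:main}, since $m_j\le\varepsilon$, $T\sum_{l\in\cC_j}N_l\ge nM/k$ and $rd/(Mn)\le\psi^2$. For (ii), $\psi^2\le\eta^2+\eta$ gives $\varepsilon<\Delta_{\min}$ once the constant in the sample size condition is large enough. For (iii), the first transitions form an instance with $T=1$ and $\sqrt\kappa=\sigma=\sigma_+/\sigma_-$.

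For Corollary~\ref{cor:single}, fix a system with state matrix $A$. It is stable because $\|A^{T'}\|<1$. Let $P$ be its stationary state covariance. The covariance of a stationary rollout is a limit of principal submatrices of those in Assumption~\ref{as:cov}, so it obeys the same bounds. In particular $I\preceq P\preceq\kappa I$, and $F=P^{-1/2}A^{T'}P^{1/2}$ satisfies $\|F\|^2\le\kappa\|A^{T'}\|^2\le1/5$.

Given the past up to the state $x$ that precedes a segment by $T'$ steps, the first state of the segment has law $\cN(A^{T'}x,\,P-A^{T'}P(A^{T'})^\top)$. Its Kullback--Leibler divergence from $\cN(0,P)$ is
\[
\tfrac12\big(\|P^{-1/2}A^{T'}x\|^2-\mathrm{tr}\,FF^\top-\log\det(I-FF^\top)\big)\le\tfrac12\big(\|A^{T'}\|^2\|x\|^2+\mathrm{tr}\,FF^\top\big).
\]
The expectation is at most $\kappa n_x\|A^{T'}\|^2$. By the chain rule, the $5M$ segments have divergence at most $\delta^2$ from independent stationary rollouts. By Pinsker's inequality, the total variation distance is at most $\delta$. Theorem~\ref{thm:main} applies to the stationary rollouts, which completes the proof. \qed

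\subsection{Proof of Theorem~\ref{thm:minimax}}

Under $\Theta(U)$, let $p_t$ be the last $d_2$ coordinates of $z_t$, and let $y_t$ be the first $d_1$ coordinates of $x_{t+1}$. The data of a system consist of $\nu$ independent pairs
\begin{equation}\label{eq:reg}
p\sim\cN(0,I_{d_2}),\qquad y\mid p\sim\cN(Up,I_{d_1}),
\end{equation}
together with independent standard Gaussian coordinates of $x_0$ and $x_T$. The divergence between $U$ and $U'$ is thus $\nu\|U-U'\|_F^2/2$ per system. We use Fano's inequality in the following form: among $m\ge4$ hypotheses with pairwise divergences at most $\frac14\log m$, every test errs with probability at least $1/4$ under some hypothesis.

\emph{The term $\log M$.} Let $m=\lfloor M/2\rfloor$ and $\Delta^2=\frac14\min\{1,(\log m)/\nu\}$. Under hypothesis $j\le m$, the systems in $\{1,\dots,m\}\setminus\{j\}$ have model $\Theta(\Delta e_1e_1^\top)$, and the others have model $0$. These instances lie in $\mathcal P$ and have pairwise divergence $\nu\Delta^2$. Any two differ by $\Delta$ at some system, in both norms. Under some hypothesis, the error is therefore at least $\Delta/2$ with probability at least $1/4$.

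\emph{The dimension term.} Note that $d_2\ge d/2\ge d_1$. For a standard Gaussian $d_1\times d_2$ matrix $G$, independence of norm and direction gives
\[
\E\frac{\|G\|}{\|G\|_F}=\frac{\E\|G\|}{\E\|G\|_F}\le\frac3{\sqrt{d_1}} .
\]
By Markov's inequality, at least half the volume of the Frobenius ball of radius $\sqrt{d_1}/6$ lies in $\{\|U\|\le1\}$. Take a maximal $\sqrt{d_1}/48$-separated subset of this part. By volume, it has at least $8^{d_1d_2}/2\ge4^{d_1d_2}$ elements. They are at least $1/48$ apart in spectral norm.

Give all systems the model $\Theta(\Delta U)$, with $U$ in this set and $\Delta^2=\min\{1/4,d_2/(M\nu)\}$. The divergences are at most $M\nu\Delta^2d_1/18\le d_1d_2/18$. Fano's inequality gives the lower bounds $\Delta/96$ in spectral norm and $\Delta\sqrt{d_1}/96$ in Frobenius norm. Taking the larger of the bounds from the two constructions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}

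(i) The norm $\|\Theta^{(1)}\|$ is $0$ under $\mathbb Q$ and $\Delta$ under $\mathbb P$. By Hoeffding's inequality, the instance drawn under $\mathbb P$ lies in $\mathcal P$ except with probability $2e^{-M/8}$. Thresholding at $\Delta/2$ gives the claim.

(ii) We adapt the Hermite calculation of \citet{kunisky} by conditioning on the regressors. Collect all responses in \eqref{eq:reg} into a vector $y$, and all remaining data into $p$. Under $\mathbb Q$, $y$ is standard Gaussian and independent of $p$. Under $\mathbb P$, given $p,s,v,\theta$, it is shifted by the vector $b$ with blocks $\Delta s_i(\theta^\top p_{it})v$.

Expand $g=\sum_{|\alpha|\le D}g_\alpha(p)h_\alpha(y)$ in orthonormal Hermite polynomials. The conditional mean of $h_\alpha(y)$ under $\mathbb P$ is $b^\alpha/\sqrt{\alpha!}$, and $\sum_{\alpha\ne0}\E g_\alpha^2\le\mathrm{Var}_{\mathbb Q}(g)$. Cauchy--Schwarz and the multinomial theorem give
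\[
|\E_{\mathbb P}g-\E_{\mathbb Q}g|^2\le\mathrm{Var}_{\mathbb Q}(g)\sum_{j=1}^D\frac{\E\ip b{b'}^j}{j!},
\]
where $b'$ uses the same $p$ and an independent copy $(s',v',\theta')$. We have $\ip b{b'}=\Delta^2\ip v{v'}\,\Upsilon$, with
\[
\Upsilon=\nu\ip\theta{\theta'}\sum_is_is_i'+\sum_{i,t}s_is_i'\big((\theta^\top p_{it})(\theta'^\top p_{it})-\ip\theta{\theta'}\big).
\]
The factor $\ip v{v'}$ is symmetric and independent of $\Upsilon$, so the odd moments vanish. For even $j$, Khintchine's inequality bounds the $L^j$ norms of $\ip v{v'}$, $\ip\theta{\theta'}$ and $\sum_is_is_i'$ by $\sqrt{j/d_1}$, $\sqrt{j/q}$ and $\sqrt{jM}$. Given the parameters, the second sum has $M\nu$ independent centered terms of bounded subexponential norm. By Bernstein's inequality and $q\le\nu$,
\[
\|\Upsilon\|_{L^j}\le j\nu\sqrt{M/q}+C\big(\sqrt{jM\nu}+j\big)\le Cj\nu\sqrt{M/q}.
\]
Since $j!\ge(j/e)^j$, the $j$-th term is at most $(C\gamma\sqrt j)^j$. For $\gamma\sqrt D\le c$, the sum over $2\le j\le D$ is at most $C\gamma^2D$.

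(iii) Since $\Lambda=3\Delta\sqrt{M\nu}$, the $i$-th slice of the input tensor is $\mathcal T_i=3\sqrt\nu\,U_i+G_i$. Here $U_i=0$ without the spike, and $U_i=\Delta s_iv\theta^\top$ with it. Draw independent standard Gaussian matrices $P_i\in\R^{q\times\nu}$ and $G_i'\in\R^{d_1\times\nu}$. Except with probability $Me^{-\nu/2}$, all $\|P_i\|\le3\sqrt\nu$. On this event set
\[
Y_i=\frac{\mathcal T_iP_i}{3\sqrt\nu}+G_i'\Big(I-\frac{P_i^\top P_i}{9\nu}\Big)^{1/2},
\]
and otherwise output anything. Given the $P_i$ and $U_i$, the matrices $Y_i-U_iP_i$ have independent standard Gaussian entries. Use $P_i$ as the first $q$ regressors and $Y_i$ as the responses in \eqref{eq:reg}, and fill all remaining coordinates with independent standard Gaussians. The resulting rollouts have law $\mathbb Q$ or $\mathbb P$ respectively, up to total variation $Me^{-\nu/2}$. \qed

\end{document}
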